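\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\title{Randomized Algorithms for Function Evaluation with\\ Priced Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ind}[1]{\mathbf{1}\left\{#1\right\}}
\newcommand{\RB}{\textsf{RandBalance}}
\newcommand{\RR}{\textsf{RandRound}}
\newcommand{\RM}{\textsf{RandMax}}
\newcommand{\maxp}{\textsc{Maximum}}

\begin{document}

\maketitle

\begin{abstract}
In the priced information model, each variable of a known function has a price, and we must evaluate the function by buying variables adaptively. The cost is compared with that of the cheapest certificate. The optimal deterministic competitive ratio is $\mu$ for an AND/OR tree whose largest minimal certificate has size $\mu$, and $n-O(1)$ for finding the maximum of $n$ elements with priced comparisons. Randomization can save at most a factor of about two, and it has been open whether this factor can be attained. The best known bound for trees is $5\mu/6$.

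We determine the randomized ratio of maximum finding to be $n/2\pm1/2$. For AND/OR trees, we give a $3\mu/4$-competitive algorithm, and we show that the optimal ratio is $(1/2+o(1))\mu$ whenever the minimum fan-in is large or the largest minimal $0$- and $1$-certificates have sizes of different orders. We also find the exact optimal ratio of every tree on the inputs of either fixed value. The optimal constant for all trees remains between $1/2$ and $3/4$.
\end{abstract}

\section{Introduction}

The priced information model of Charikar et al.~\cite{charikar} describes an agent who has to answer a question from data that can only be bought piece by piece. We are given a function $f$ and a price $c_v\ge0$ for each variable $v$. Paying $c_v$ reveals the value of $v$, and the agent reads variables adaptively until the value of $f$ is determined. An algorithm is \emph{$\rho$-competitive} if, for all prices and all inputs, its expected cost is at most $\rho$ times the price of the cheapest set of variables that determines $f$ on that input.

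Two basic problems in this model are the evaluation of an AND/OR tree and the \maxp{} problem. In the latter, the variables are the pairwise comparisons among $n$ elements, and the task is to identify the largest element.

The deterministic side is well understood. Let $k$ and $l$ be the sizes of the largest minterm and the largest maxterm of a monotone Boolean function, and let $\mu=\max\{k,l\}$. The optimal deterministic ratio equals $\mu$ for AND/OR trees~\cite{charikar}, and in fact for all monotone Boolean functions~\cite{cl11}. For \maxp{}, it lies between $n-2$ and $n-1$~\cite{gk01,cl05}.

Much less is known about randomized algorithms. Their power was left open in~\cite{charikar}. Laber~\cite{laber} took up the question for AND/OR trees and obtained the ratio $5\mu/6$, against a lower bound of about $\mu/2$.\footnote{The conference version of~\cite{laber} announced $0.792\mu$. Our bound is below both values.} To our knowledge, this gap has not been narrowed since, and no randomized algorithm for \maxp{} has improved the leading constant of the deterministic ratio.

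Our approach has a parallel in a sampling rule for multi-armed bandits. The \textsf{LUCB} algorithm~\cite{lucb} finds two arms, at least one of which needs more samples, and pulls both. Jiang, Li and Qiao~\cite{jlq} pull only one of the two, with probability inversely proportional to its sample count. In their analysis an arm is charged whether or not it is pulled, and charges are related to pulls only in expectation.

Deterministic algorithms for priced information resemble \textsf{LUCB}: they pay for all members of a set that is known to meet the optimal certificate. We replace these payments by charges. An item of price $w$ that has been charged $t\le w$ is read with probability $t/w$, so equally charged items are read with probabilities inversely proportional to their prices. We implement this with one uniformly random threshold per item. An item outside the certificate then costs no more than its charge in expectation, while an item in the certificate is read after being charged only half of its price on average. This asymmetry is where the factor of two comes from. Our results are the following.

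\paragraph{An algorithm for all AND/OR trees.}
If every gate has at least $d\ge2$ children, our algorithm \RB{} has competitive ratio
\[
\left(\frac12+\frac1{2d}\right)\mu\le\frac34\mu .
\]
This improves on~\cite{laber} for every tree, and approaches the lower bound $(\mu+1)/2$ as $d$ grows. On trees of depth at most two, the algorithm meets the lower bound exactly.

\paragraph{The exact ratio on inputs of a given value.}
For every AND/OR tree, the optimal ratio on inputs of value $1$ is exactly $(l+1)/2$, and the optimal ratio on inputs of value $0$ is exactly $(k+1)/2$. The algorithm, \RR{}, extends to all ideal monotone functions, including reachability in directed graphs. It yields the ratio $(k+l)/2+1$ on all inputs, which is optimal up to a $1+o(1)$ factor when $\min\{k,l\}=o(\mu)$.

\paragraph{An optimal algorithm for \maxp{}.}
Our algorithm \RM{} is $(n+1)/2$-competitive, and no algorithm is better than $(n-1)/2$-competitive. This settles the randomized ratio of \maxp{} up to an additive $1$.

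\medskip
We do not close the gap for all trees. Writing $R(f)$ for the optimal randomized ratio, our bounds for AND/OR trees combine to
\[
\frac{\mu+1}2\;\le\; R(f)\;\le\;\frac\mu2+\min\left\{\frac{\mu}{2d},\ \frac{\min\{k,l\}}2+1\right\}.
\]
The leading constant therefore remains open for trees of depth at least three that contain a gate of bounded fan-in and also have $k=\Theta(l)$.

\subsection{Related Work}

A single OR gate, restricted to inputs with one true variable, is the expanding search problem on a star. Angelopoulos et al.~\cite{adl} showed that its randomized ratio is at most $(l+1)/2$, and Condon et al.~\cite{condon} computed optimal randomized orders for given prices. Our bounds contain the former as a special case. The difficulty in a tree is that the cost of finishing a subtree is not known in advance.

\RB{} keeps the idea of balancing the amounts spent on sibling subtrees, which is due to Charikar et al.~\cite{charikar}. Choosing an item with probability inversely proportional to its price goes back at least to Pitt's vertex cover algorithm~\cite{pitt}; see also Bar-Yehuda~\cite{by00}. Pitt's rule tosses a fresh coin in every step, so an item is charged its full price on average before it is chosen. Drawing the threshold only once is what halves this charge.

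Saks and Wigderson~\cite{sw86} studied the randomized evaluation of AND/OR trees with unit prices. Their measure is the worst-case number of queries, not the ratio to the cheapest certificate. Competitive query algorithms are also studied under the name \emph{explorable uncertainty}, where randomization is known to help for minimum spanning trees~\cite{mms,gn26} and for sorting intervals~\cite{hl21}. For sorting with priced comparisons, see~\cite{gk01,gj24}.

\section{Preliminaries}

\paragraph{Notations.}
For a set $U$ of variables, let $c(U)=\sum_{v\in U}c_v$. A \emph{certificate} for an input is a set of variables whose values determine $f$, and $\OPT$ is the least price of a certificate. All algorithms are always correct, and the input is fixed before their coins are tossed. Running times assume that a uniform real number can be drawn in one step.

Let $f$ be a non-constant monotone Boolean function. A \emph{minterm} is a minimal set of variables that forces $f=1$ when they are all $1$. A \emph{maxterm} is a minimal set that forces $f=0$ when they are all $0$. Every minterm intersects every maxterm. We write $k(f)$ and $l(f)$ for the largest size of a minterm and of a maxterm. On an input of value $1$, $\OPT$ is the least price of a minterm whose variables are all $1$.

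In an \emph{AND/OR tree}, the leaves are distinct variables, every gate has at least two children, and AND and OR gates alternate. Any read-once monotone formula can be put in this form by merging gates. We identify a node $g$ with the function of its subtree, and let $c(g)$ be the total price of its leaves. For an OR gate $g$ with children $g_1,\dots,g_m$,
\[
l(g)=\sum_{i}l(g_i),\qquad k(g)=\max_i k(g_i).
\]
For an AND gate, the roles of $k$ and $l$ are exchanged. In particular, $l(g)=1$ if and only if the subtree of $g$ contains no OR gate. By \emph{duality} we mean exchanging $0$ with $1$, AND with OR, and $k$ with $l$.

\paragraph{Uniform Thresholds.}
The next lemma relates charges to expected cost. Here $|A|$ denotes Lebesgue measure.

\begin{lemma}[Uniform Threshold]\label{lem:clock}
Let $w\ge0$, let $\tau$ be uniform on $[0,w]$, and let $A\subseteq[0,\infty)$ be a random interval independent of $\tau$. Then
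\[
\E\left[w\cdot\Ind{\tau\in A}\right]\le\E|A|
\qquad\text{and}\qquad \E[\tau]=w/2 .
\]
\end{lemma}
\begin{proof}
Given $A$, the expectation of $w\cdot\Ind{\tau\in A}$ is $|A\cap[0,w]|$. The second statement is immediate.
\end{proof}

\paragraph{A Lower Bound.}
The following bound is standard (cf.~\cite{laber}). We include a proof in Appendix~\ref{app:tech}.

\begin{lemma}\label{lem:lb}
Let $f$ be a non-constant monotone Boolean function. Every algorithm has ratio at least $(l(f)+1)/2$ on inputs of value $1$, and at least $(k(f)+1)/2$ on inputs of value $0$.
\end{lemma}

\section{\RB{}}\label{sec:rb}

\RB{} is defined recursively. The procedure for a node produces a sequence of reads, and it announces each leaf before reading it. Its parent may pause it between any two reads, which has no effect on the sequence. The procedure for a leaf reads that leaf.

Consider an OR gate; AND gates are handled dually. The gate runs independent procedures for its children and interleaves them along a time axis. Child $g_i$ is charged at rate $l(g_i)$, and its charge is turned into reads in one of two ways.

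If $l(g_i)\ge2$, the child makes its next read as soon as its total charge covers that read and all of its earlier ones. If $l(g_i)=1$, the child is a leaf or an AND of leaves, so its only minterm has the known price $c(g_i)$. Such a child is treated as a single item: it is evaluated in one go when its charge reaches a uniformly random threshold in $[0,c(g_i)]$. Algorithm~\ref{alg:rb} gives the details.

\begin{algorithm}[ht]
\caption{$\RB(g)$ for a gate $g$ with children $g_1,\dots,g_m$}\label{alg:rb}
\eIf{$g$ is an OR gate}{$b\gets1$, and $s_i\gets l(g_i)$ for each $i$\;}{$b\gets0$, and $s_i\gets k(g_i)$ for each $i$\;}
\For{$i=1,\dots,m$}{
  Start an independent copy $A_i$ of $\RB(g_i)$, paused before its first read\;
  \lIf{$s_i=1$}{draw $t_i$ uniformly from $[0,c(g_i)]$}
}
\While{some $A_i$ is unfinished}{
  \For{each unfinished $A_i$ with $s_i\ge2$}{
    $t_i\gets(\text{cost of $A_i$ so far}+\text{price of its next read})/s_i$\;
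  }
  Choose an unfinished $A_i$ with the smallest $t_i$\;
  \leIf{$s_i=1$}{run $A_i$ to completion}{let $A_i$ make one read}
  \lIf{$A_i$ has returned $b$}{\Return $b$}
}
\Return $1-b$\;
\end{algorithm}

The guarantee of the algorithm is stated below and proved in Appendix~\ref{app:rb}.

\begin{theorem}[\RB{}]\label{theo:rb}
Let $f$ be an AND/OR tree with at least one gate, in which every gate has at least $d\ge2$ children. Then \RB{} evaluates $f$ in polynomial time and is $\frac{d+1}{2d}\mu$-competitive. If the tree has depth at most two, it is $\frac{\mu+1}2$-competitive.
\end{theorem}

\section{\RR{}}\label{sec:rr}

\subsection{Algorithm for AND/OR Trees}

The bound for \RB{} exceeds $\mu/2$ because of small gates. An OR of $d$ leaves has ratio $(d+1)/2$ rather than $d/2$, and balancing passes this relative loss on to all ancestors. On the inputs of one fixed value, the loss can be removed by reading a whole minterm at a time.

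Reading a minterm shortens every remaining maxterm, so $l$ drops by at least one and the target ratio $(l+1)/2$ drops by at least $1/2$. Two sources then pay for the round. Every variable of the optimal certificate is charged half of its price, whether or not it is read. Each one that is actually read also releases the rest of its budget. The next lemma shows that a suitable random minterm is affordable for all certificates at once.

\begin{lemma}\label{lem:round}
Let $f$ be an AND/OR tree and $l=l(f)$. For all prices, there is a distribution over minterms $Q$ such that every minterm $C$ satisfies
\begin{equation}\label{eq:round}
\E[c(Q)]\le\frac12\,c(C)+\frac l2\,\E[c(Q\cap C)].
\end{equation}
Such a distribution can be sampled in polynomial time.
\end{lemma}

\begin{algorithm}[ht]
\caption{$\RR(f)$}\label{alg:rr}
\While{$f$ is not constant}{
  Draw a minterm $Q$ of $f$ from a distribution satisfying~\eqref{eq:round}\;
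  Read all variables of $Q$, and substitute their values into $f$\;
}
\Return the value of $f$\;
\end{algorithm}

\begin{theorem}[\RR{}]\label{theo:rr}
Let $f$ be an AND/OR tree. \RR{} has ratio $(l+1)/2$ on inputs of value $1$, and its dual has ratio $(k+1)/2$ on inputs of value $0$. Both ratios are optimal. Interleaving the two gives a polynomial-time algorithm with ratio $(k+l)/2+1$ on all inputs.
\end{theorem}

Both statements are proved in Appendix~\ref{app:rr}.

\subsection{Generalization to Ideal Functions}

The analysis uses only a covering property of trees. A non-constant monotone function is \emph{ideal} if the polyhedron
\[
P(f)=\Big\{u\ge0:\ \sum_{v\in K}u_v\ge1\text{ for every maxterm }K\Big\}
\]
has only integral vertices. These vertices are then the indicator vectors of the minterms.

\begin{theorem}[Generalized \RR{}]\label{theo:ideal}
All statements of Theorem~\ref{theo:rr}, apart from the running time, hold for every ideal function.
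\end{theorem}

For example, let the variables indicate which arcs of a directed graph are present, and let $f$ indicate whether $t$ is reachable from $s$. This function is ideal by the max-flow min-cut theorem. In the complete directed graph on $n$ vertices, $k=n-1$ and $l=\lfloor n^2/4\rfloor$. Hence $R(f)=n^2/8+O(n)$, whereas the optimal deterministic ratio is $\lfloor n^2/4\rfloor$.

\section{\RM{}}\label{sec:rm}

In \maxp{}, there are $n$ distinct elements, and comparing $u$ with $v$ has price $c_{uv}=c_{vu}$. A set of comparisons is a certificate exactly when every element other than the maximum loses one of them.

\RM{} maintains a forest in which each parent is larger than its children. Every root looks for an element that beats it, charging its comparisons at unit rate and skipping those inside its own tree. The two orientations of a pair have independent thresholds. When a root wins a comparison that it initiated, the algorithm deliberately ignores the result. This makes the forest independent of the thresholds of all such comparisons, so Lemma~\ref{lem:clock} applies to them.

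\begin{algorithm}[ht]
\caption{$\RM$}\label{alg:rm}
Let each element form a tree of its own\;
For each ordered pair $(u,v)$ with $u\ne v$, draw $\tau_{uv}$ independently and uniformly from $[0,c_{uv}]$\;
\For{each $(u,v)$ in increasing order of $\tau_{uv}$, with ties broken by a fixed order}{
  \If{$u$ is a root and $v$ is not in the tree of $u$}{
    Compare $u$ with $v$\;
    \lIf{$v>u$}{make $v$ the parent of $u$}
  }
}
\Return the only remaining root\;
\end{algorithm}

The maximum itself also searches, and it contributes nothing to $\OPT$. We pay for each of its comparisons with the charge that another root saves by skipping a comparison inside its own tree. The resulting bound is proved in Appendix~\ref{app:rm}.

\begin{theorem}[\RM{}]\label{theo:rm}
\RM{} finds the maximum and is $(n+1)/2$-competitive. For $n\ge3$, no randomized algorithm has competitive ratio below $(n-1)/2$.
\end{theorem}

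\newpage
\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:lb}]
Let $K$ be a maxterm of size $l=l(f)$. Give price $1$ to the variables in $K$ and price $0$ to all others. Let $\sigma$ be the input that is $0$ on $K$ and $1$ elsewhere, and let $\sigma^v$ be obtained from $\sigma$ by setting $v\in K$ to $1$. Then $f(\sigma)=0$, and the minimality of $K$ gives $f(\sigma^v)=1$. The cheapest certificate of $\sigma^v$ has price $1$.

A correct deterministic algorithm must read all of $K$ on $\sigma$, say in the order $v_1,\dots,v_l$. On $\sigma^{v_j}$ it reads $v_1,\dots,v_j$, so its average cost over the inputs $\sigma^v$ is at least $(l+1)/2$. Averaging over the coins extends this to randomized algorithms. The second statement is dual.
\end{proof}

The next lemma is the max-flow min-cut theorem for series-parallel networks. We write $u(K)=\sum_{v\in K}u_v$.

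\begin{lemma}\label{lem:flow}
Let $f$ be an AND/OR tree and $u\in P(f)$. Then there is a random minterm $Q$ with $\Pr[v\in Q]\le u_v$ for every variable $v$.
\end{lemma}

\begin{proof}
For a node $g$, let $\kappa(g)$ be the minimum of $u(K)$ over the maxterms $K$ of $g$. We construct nonnegative weights on the minterms of $g$ that sum to $\kappa(g)$, such that the minterms containing a variable $v$ have total weight at most $u_v$.

At a leaf $v$, give the only minterm weight $u_v$. At an OR gate, $\kappa(g)=\sum_i\kappa(g_i)$, and we take the union of the children's weightings. At an AND gate, $\kappa(g)=\min_i\kappa(g_i)$. If this is zero, use zero weights. Otherwise, normalize each child's weighting to a distribution, take the distribution of the union of independent samples, and multiply it by $\kappa(g)$. A variable $v$ below $g_i$ receives weight at most $u_v\kappa(g)/\kappa(g_i)\le u_v$.

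At the root we have $\kappa\ge1$, so dividing by $\kappa$ proves the lemma.
\end{proof}

\section{Missing Proofs for \RB{}}\label{app:rb}

\noindent\textbf{Theorem~\ref{theo:rb}} (restated) \textit{Let $f$ be an AND/OR tree with at least one gate, in which every gate has at least $d\ge2$ children. Then \RB{} evaluates $f$ in polynomial time and is $\frac{d+1}{2d}\mu$-competitive. If the tree has depth at most two, it is $\frac{\mu+1}2$-competitive.}

\begin{proof}
An OR gate returns $1$ when some child returns $1$, and returns $0$ when all children return $0$. AND gates behave dually, so correctness follows by induction. Each leaf is read at most once, and the next leaf is found by one pass over the tree. It remains to bound the cost.

Fix the prices and the input. For a node $g$, let $S(g)$ be the cost of running $\RB(g)$ to completion, and let $\OPT(g)$ be the least price of a certificate for $g$. Put
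\[
\gamma=\frac{d+1}{2d},\qquad r(1)=1,\qquad r(s)=\gamma s\quad\text{for }s\ge2 .
\]
Since $\gamma>1/2$, the function $r$ is nondecreasing. We show by induction on the height of $g$ that
\begin{equation}\label{eq:ind}
\E[S(g)]\le
\begin{cases}
r(l(g))\cdot\OPT(g),&\text{if $g$ has value }1,\\
r(k(g))\cdot\OPT(g),&\text{if $g$ has value }0.
\end{cases}
\end{equation}
At the root, both factors are at most $r(\mu)=\gamma\mu$, because $\mu\ge2$.

For a leaf, \eqref{eq:ind} holds with equality. The algorithm and \eqref{eq:ind} are both invariant under duality, so we may assume that $g$ is an OR gate with children $g_1,\dots,g_m$. Write $l=l(g)$ and $l_j=l(g_j)$. Then $l=\sum_jl_j\ge d$.

\medskip\noindent\textbf{The gate has value 0.}
Every child has value $0$ and is run to completion. Moreover, $\OPT(g)=\sum_j\OPT(g_j)$ and $k(g_j)\le k(g)$. Hence
\begin{equation}\label{eq:zero}
\E[S(g)]=\sum_j\E[S(g_j)]\le r(k(g))\sum_j\OPT(g_j)=r(k(g))\cdot\OPT(g).
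\end{equation}

\medskip\noindent\textbf{The gate has value 1.}
Choose a child $g_i$ of value $1$ with $\OPT(g_i)=\OPT(g)$. This choice does not depend on the coins.

Imagine that every procedure $A_j$ is run to completion, and give each of its reads a time stamp. If $l_j=1$, all reads of $A_j$ are stamped with its threshold $t_j$. If $l_j\ge2$, a read is stamped with the cost of $A_j$ up to and including that read, divided by $l_j$. The stamped sequence of $A_j$ depends only on the coins of $A_j$ and, when $l_j=1$, on its threshold. The sequences of different children are therefore independent.

Let $S_j(t)$ be the cost of the reads of $A_j$ with stamp at most $t$, and let $t^*$ be the last stamp of $A_i$. The gate performs reads in nondecreasing order of their stamps, and it stops at the latest when $A_i$ finishes. Thus
\begin{equation}\label{eq:split}
S(g)\le S(g_i)+\sum_{j\ne i}S_j(t^*).
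\end{equation}

We first claim that each other child costs at most its charge:
\begin{equation}\label{eq:charge}
\E[S_j(t^*)]\le l_j\,\E[t^*]\qquad\text{for all }j\ne i.
\end{equation}
If $l_j\ge2$, then $S_j(t)\le l_jt$ for all $t\ge0$ by the definition of the stamps. If $l_j=1$, then $S_j(t^*)\le c(g_j)\cdot\Ind{t_j\le t^*}$. Since $t^*$ is independent of $t_j$, Lemma~\ref{lem:clock} with $A=[0,t^*]$ gives \eqref{eq:charge}.

Combining \eqref{eq:split} and \eqref{eq:charge} yields
\[
\E[S(g)]\le\E[S(g_i)]+(l-l_i)\,\E[t^*].
\]
We now bound $\E[t^*]$ in two cases.

\textbf{Case 1. $l_i=1$.}
The subtree of $g_i$ contains no OR gate, so its only minterm consists of all of its leaves. Hence $S(g_i)=c(g_i)=\OPT(g)$. Also $t^*=t_i$, so $\E[t^*]=\OPT(g)/2$. Therefore
\begin{equation}\label{eq:atom}
\E[S(g)]\le\left(1+\frac{l-1}2\right)\OPT(g)=\frac{l+1}2\,\OPT(g).
\end{equation}
This is at most $\gamma l\cdot\OPT(g)$, because $l\ge d$.

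\textbf{Case 2. $l_i\ge2$.}
Here $t^*=S(g_i)/l_i$. By the induction hypothesis,
\[
\E[S(g)]\le\frac{l}{l_i}\,\E[S(g_i)]\le\frac l{l_i}\cdot\gamma l_i\cdot\OPT(g_i)=\gamma l\cdot\OPT(g).
\]
This completes the proof of \eqref{eq:ind}.

\medskip\noindent\textbf{Depth at most two.}
By duality, assume that the root is an OR gate. Every child has $l_j=1$, so \eqref{eq:atom} gives the ratio $(l+1)/2$ on inputs of value $1$. On an input of value $0$, each child is a leaf or an AND of leaves, and
\[
\E[S(g_j)]\le\frac{k(g_j)+1}2\,\OPT(g_j).
\]
This is trivial for a leaf, and it is the dual of \eqref{eq:atom} for an AND of leaves. Summing as in \eqref{eq:zero} gives the ratio $(k+1)/2$.
\end{proof}

\section{Missing Proofs for \RR{}}\label{app:rr}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Consider the finite zero-sum game in which the minimizer picks a minterm $Q$, the maximizer picks a minterm $C$, and the payoff is
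\[
c(Q)-\frac12\,c(C)-\frac l2\,c(Q\cap C).
\]
A distribution satisfying \eqref{eq:round} exists if the value of this game is at most zero. By the minimax theorem, it suffices to answer each mixed strategy of the maximizer separately.

Fix such a strategy and let $p_v=\Pr[v\in C]$. If $Q$ is drawn independently of $C$ with $x_v=\Pr[v\in Q]$, the expected payoff is
\begin{equation}\label{eq:payoff}
\frac12\sum_vc_v\bigl(x_v(2-lp_v)-p_v\bigr).
\end{equation}
Define
\[
u_v=\begin{cases}p_v/(2-lp_v),&lp_v<2,\\ 1,&lp_v\ge2.\end{cases}
\]
If $0\le x_v\le u_v$, then the term of $v$ in \eqref{eq:payoff} is nonpositive in either case. By Lemma~\ref{lem:flow}, it is therefore enough to show that $u\in P(f)$.

Let $K$ be a maxterm. If some $v\in K$ has $lp_v\ge2$, then $u(K)\ge1$. Otherwise we use the identity
\[
\frac z{2-z}-(2z-1)=\frac{2(z-1)^2}{2-z}\ge0\qquad(0\le z<2).
\]
With $z=lp_v$, it gives $u_v\ge2p_v-1/l$ for all $v\in K$. Every minterm meets $K$, so $\sum_{v\in K}p_v\ge1$. Since $|K|\le l$, we obtain
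\[
u(K)\ge2-\frac{|K|}{l}\ge1 .
\]
This proves that the distribution exists.

\medskip\noindent\textbf{Sampling in polynomial time.}
Condition \eqref{eq:round} depends only on the marginals $x$. It says that every minterm has weight at least $2\sum_vc_vx_v$ under the weights $c_v(1+lx_v)$. Introduce variables $x_g\ge0$ and $y_g$ for all nodes $g$, subject to
\begin{align*}
&x_{\mathrm{root}}=1,\quad y_{\mathrm{root}}\ge2\textstyle\sum_vc_vx_v,\\
&y_v=c_v(1+lx_v)&&\text{for each leaf }v,\\
&x_{g_i}=x_g\text{ for all }i,\quad y_g=\textstyle\sum_iy_{g_i}&&\text{for each AND gate }g,\\
&\textstyle\sum_ix_{g_i}=x_g,\quad y_g\le y_{g_i}\text{ for all }i&&\text{for each OR gate }g.
\end{align*}
This linear program is feasible: let $x_g$ be the probability that the minterm $Q$ above meets the subtree of $g$, and let $y_g$ be the least weight of a minterm of $g$.

Conversely, in any solution, $y_g$ is at most the weight of every minterm of $g$. Given a solution, descend from the root, keeping all children of an AND gate and one child $g_i$ of an OR gate $g$, chosen with probability $x_{g_i}/x_g$. The leaves reached form a minterm with marginals $x$, so \eqref{eq:round} holds.
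\end{proof}

The next lemma shows that each round makes progress.

\begin{lemma}\label{lem:shrink}
Let $f$ be monotone, and let $f'$ be obtained by assigning arbitrary values to the variables of a minterm $Q$. If $f'$ is not constant, then $l(f')\le l(f)-1$.
\end{lemma}

\begin{proof}
Let $Z\subseteq Q$ be the set of variables assigned $0$, and let $K'$ be a maxterm of $f'$. Setting $K'\cup Z$ to $0$ forces $f=0$, so $K'\cup Z$ contains a maxterm $K$ of $f$. Setting $K\setminus Z\subseteq K'$ to $0$ forces $f'=0$, so $K\setminus Z=K'$ by minimality. The maxterm $K$ meets $Q$, while $K'$ does not. Hence $|K'|\le|K|-1$.
\end{proof}

\noindent\textbf{Theorem~\ref{theo:rr}} (restated) \textit{Let $f$ be an AND/OR tree. \RR{} has ratio $(l+1)/2$ on inputs of value $1$, and its dual has ratio $(k+1)/2$ on inputs of value $0$. Both ratios are optimal. Interleaving the two gives a polynomial-time algorithm with ratio $(k+l)/2+1$ on all inputs.}

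\begin{proof}
A restriction of an AND/OR tree is a constant or an AND/OR tree, so every round is well defined. By Lemma~\ref{lem:shrink}, the algorithm stops after at most $l$ rounds, and it returns the correct value on every input.

\medskip\noindent\textbf{Inputs of one value.}
Fix an input of value $1$ and a minterm $C$ whose variables are all $1$. We prove by induction on $l$ that the expected cost is at most $\frac{l+1}2c(C)$.

Condition on the first minterm $Q$, and let $f'$ be the resulting restriction. If $f'$ is constant, there is no further cost; this is always the case when $l=1$. Otherwise $l(f')\le l-1$, and $C\setminus Q$ contains a minterm of $f'$ whose variables are all $1$. In both cases the expected remaining cost is at most $\frac l2c(C\setminus Q)$. By \eqref{eq:round}, the expected total cost is at most
\[
\E[c(Q)]+\frac l2\,c(C)-\frac l2\,\E[c(Q\cap C)]\le\frac{l+1}2\,c(C).
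\]
The statement for inputs of value $0$ is dual. Optimality follows from Lemma~\ref{lem:lb}.

\medskip\noindent\textbf{All inputs.}
Let $B_1$ be \RR{} and $B_0$ its dual, and put $\alpha_1=(l+1)/2$ and $\alpha_0=(k+1)/2$. Simulate each algorithm as if it ran alone. Stamp each read of $B_b$ with the cost of $B_b$ up to and including that read, divided by $\alpha_b$. Perform the reads in the order of their stamps, and stop when either algorithm finishes.

Suppose that the input has value $b$, and let $S$ be the cost of a complete run of $B_b$. No read with stamp above $S/\alpha_b$ is performed, so the total cost is at most $(\alpha_0+\alpha_1)S/\alpha_b$. Since $\E[S]\le\alpha_b\cdot\OPT$, the ratio is at most $\alpha_0+\alpha_1=(k+l)/2+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:ideal}]
If $f$ is ideal, every $u\in P(f)$ dominates a convex combination of indicator vectors of minterms. This is the conclusion of Lemma~\ref{lem:flow}.

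We use two classical facts about clutters (see~\cite[Chapter~1]{cor01}): every minor of an ideal clutter is ideal (Seymour), and the blocker of an ideal clutter is ideal (Lehman). In our terms, they state that every non-constant restriction of an ideal function is ideal, and that the dual of an ideal function is ideal. Apart from the running time, the proofs of Lemma~\ref{lem:round} and Theorem~\ref{theo:rr} use the tree structure only through Lemma~\ref{lem:flow} and these two closure properties.
\end{proof}

\section{Missing Proofs for \RM{}}\label{app:rm}

\noindent\textbf{Theorem~\ref{theo:rm}} (restated) \textit{\RM{} finds the maximum and is $(n+1)/2$-competitive. For $n\ge3$, no randomized algorithm has competitive ratio below $(n-1)/2$.}

\begin{proof}
Fix the order of the elements, and let $z$ be the maximum. For $u\ne z$, let $h(u)$ be an element $v>u$ that minimizes $c_{uv}$. Write $w_u=c_{u,h(u)}$ and $\tau_u=\tau_{u,h(u)}$, and let $b_u$ be the number of elements smaller than $u$. Every comparison has exactly one loser, so
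\[
\OPT=\sum_{u\ne z}w_u .
\]
Call an ordered pair $(u,v)$ \emph{upward} if $u<v$, and \emph{downward} otherwise.

\medskip\noindent\textbf{Correctness.}
Parents are larger than their children, so each root is the largest element of its tree, and $z$ is always a root. If $u\ne z$ is still a root when $(u,h(u))$ is processed, then $h(u)$ lies outside its tree, and $u$ receives a parent. Thus $u$ stops being a root by time $\tau_u$, and $z$ is the only root at the end.

\medskip\noindent\textbf{Cost of upward pairs.}
An element $u\ne z$ has $n-1-b_u$ upward pairs. The pair $(u,h(u))$ costs at most $w_u$. Any other upward pair $(u,v)$ leads to a comparison only if $\tau_{uv}\le\tau_u$. These two thresholds are independent, so by Lemma~\ref{lem:clock} its expected cost is at most $\E[\tau_u]=w_u/2$. The expected cost of all upward pairs is therefore at most
\begin{equation}\label{eq:up}
\sum_{u\ne z}\left(1+\frac{n-2-b_u}2\right)w_u=\sum_{u\ne z}\frac{n-b_u}2\,w_u .
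\end{equation}

\medskip\noindent\textbf{Cost of downward pairs.}
Let $F_t$ be the forest after all pairs with threshold at most $t$ have been processed. Downward pairs never change the forest, so the process $(F_t)_{t\ge0}$ depends only on the thresholds of upward pairs.

For a downward pair $(u,v)$, let $A_{uv}$ be the set of times $t$ at which $u$ is a root of $F_t$ and $v$ lies outside its tree. Trees only merge and no element becomes a root again, so $A_{uv}$ is an interval. It is independent of $\tau_{uv}$.

If $c_{uv}>0$, then almost surely $\tau_{uv}$ differs from all other thresholds, and the pair leads to a comparison only if $\tau_{uv}\in A_{uv}$. If $c_{uv}=0$, the pair costs nothing. By Lemma~\ref{lem:clock}, the expected cost of all downward pairs is at most
\[
\E\sum_{(u,v)\text{ downward}}|A_{uv}|=\E\int_0^\infty N(t)\,dt,
\]
where $N(t)$ is the number of downward pairs with $t\in A_{uv}$.

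To compute $N(t)$, let $R_t$ be the set of roots of $F_t$ other than $z$, and let $n_u$ be the size of the tree of $u\in R_t$. That tree contains $n_u-1$ of the $b_u$ elements smaller than $u$, so $u$ contributes $b_u-n_u+1$ pairs. The maximum contributes one pair for each element outside its own tree, which is $\sum_{u\in R_t}n_u$ pairs in total. The tree sizes cancel:
\[
N(t)=\sum_{u\in R_t}(b_u+1)\le\sum_{u\ne z}(b_u+1)\cdot\Ind{t<\tau_u}.
\]
Hence the expected cost of the downward pairs is at most
\begin{equation}\label{eq:down}
\sum_{u\ne z}\frac{b_u+1}2\,w_u .
\end{equation}
The sum of \eqref{eq:up} and \eqref{eq:down} is $\frac{n+1}2\,\OPT$.

\medskip\noindent\textbf{Lower bound.}
Name the elements $z,u,v_1,\dots,v_{n-2}$. Comparing $z$ with any $v_i$ is free, comparing $u$ with any $v_i$ has price $1$, and every other comparison has price $n$. For $1\le j\le n-2$, consider an order in which $z>v_j>u$ and the remaining elements are smaller than $u$. On each of these inputs, $\OPT=1$.

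Fix a correct deterministic algorithm. Follow the branch on which $z$ wins every free comparison and $u$ wins every comparison of price $1$, up to the first comparison of price $n$. The algorithm cannot stop earlier on this branch, because neither $z$ nor $u$ has lost.

If $v_j$ is the $i$-th element compared with $u$ along this branch, the algorithm pays at least $i$ on input $j$. If $v_j$ is not compared with $u$ along the branch, it pays at least $n$. Its average cost over $j$ is thus at least
\[
\frac{1+2+\dots+(n-2)}{n-2}=\frac{n-1}2 .
\]
Averaging over the coins gives the same bound for randomized algorithms.
\end{proof}

\end{document}
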